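\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}(#1)}}
\newtheorem{open}{Open Problem}

\begin{document}

\title{On the Pass Complexity of Periods, String Matching\\and Maximal Suffixes with Read/Write Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many passes over a constant number of read/write streams are needed for some of the string problems underlying data compression, on strings of length $n$ over a constant alphabet. We first show that two streams, $\Oh{\log^2 n}$ bits of memory and $\Oh{1}$ passes suffice to find the minimum period deterministically. We then show that, for any fixed $\epsilon>0$, a constant number of one-way read-only heads can do string matching deterministically with $\Oh{n^\epsilon}$ bits of memory. Finally, we show that finding the minimum periods of all prefixes, or just the last character of the Burrows-Wheeler Transform, takes $\Theta(\log\log n)$ passes. Here the upper bounds are deterministic and use polylogarithmic memory and at most five streams. The lower bounds hold over four letters, for deterministic and Las Vegas algorithms with any constant number of streams and up to $n^{1-\epsilon}$ bits of memory.
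\end{abstract}

\section{Introduction}\label{sec:introduction}

Disks are fast only when read in order, and the read/write streams model of Grohe and Schweikardt~\cite{GS05} charges an algorithm each time it departs from that order. A machine has $m$ bits of memory and $t$ tapes, called streams, with one head each. The input is on the first stream, and a new pass begins whenever a head reverses. Gagie~\cite{Gag12} showed that a second stream matters for data compression. With polylogarithmic memory and passes, a deterministic machine with one stream cannot find a string's minimum period, compute its Burrows-Wheeler Transform (BWT)~\cite{BW94} or achieve entropy-only bounds, whereas a machine with two streams can do all three.

Once we have several streams, the question becomes how many passes we need. Anything computable in logarithmic space takes $\Oh{\log n}$ passes over $\Oh{1}$ streams~\cite{CY91,HS08}. With small memory this is optimal for sorting and set equality~\cite{GS05,GHS09}, for disjointness and higher frequency moments~\cite{BJR07,BH08}, and for the BWT~\cite{Gag12}. Those lower bounds all work by hiding a permutation in the input. No permutation is evident in finding a period, a pattern or the largest suffix. For these problems we know of no earlier deterministic small-memory algorithm with $o(\log n)$ passes, and of no superconstant lower bound.

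We show that they all take exponentially fewer passes than sorting, and that they are not equally easy. In Section~\ref{sec:periods} we find the minimum period with two streams, $\Oh{\log^2 n}$ bits and $\Oh{1}$ passes. In Section~\ref{sec:matching} we do string matching with $\Oh{n^\epsilon}$ bits and $\Oh{1/\epsilon^2}$ one-way heads, although Jiang and Li~\cite{JL96} proved that no number of such heads is enough for a deterministic finite automaton. In Section~\ref{sec:prefixes} we use polylogarithmic memory, $\Oh{1}$ streams and $\Oh{\log\log n}$ passes to find the last character of the BWT, and also the periods of all prefixes, which are equivalent to the Morris-Pratt failure function~\cite{KMP77}. All these algorithms are deterministic. In Section~\ref{sec:lower} we show that the last two problems need $\Omega(\log\log n)$ passes over $\Oh{1}$ streams, on four letters, even with $n^{1-\epsilon}$ bits and Las Vegas randomization. With $n^\epsilon$ bits and a large enough constant number of streams, therefore, string matching is strictly easier than its textbook preprocessing.

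Throughout, the alphabet has constant size $\sigma$, logarithms are binary, and $s(i..j]$ means $s[i+1..j]$. A \emph{$k$-head scan} of a string moves $k$ read-only heads across it once, at independent speeds, from left to right unless we say otherwise. For constant $k\ge2$, a scan costs $\Oh{1}$ passes over $k$ streams holding copies of the string. We also use the following observation. Suppose $W'$ can be split into $\Oh{1}$ subsequences that are also subsequences of $W$, at positions we can compute in memory. Then two streams \emph{rearrange} $W$ into $W'$ in $\Oh{1}$ passes, by copying one subsequence at a time and leaving gaps for the others. We keep the input on a separate track.

\section{Minimum periods}\label{sec:periods}

A string $s$ has period $\pi\ge1$ if $s[y]=s[y-\pi]$ whenever both positions exist. A border is a proper prefix that is also a suffix. If $s$ has length $n$ and its longest border has length $b$, then its minimum period is $n-b$.

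\begin{theorem}[Gagie, 2012]
With one stream and polylogarithmic memory and passes, no deterministic algorithm finds minimum periods. With two streams, $\Oh{\log n}$ bits and $\Oh{\log^2 n}$ passes suffice.
\end{theorem}

If errors are allowed, then fingerprints~\cite{KR87} find periods and patterns in a constant number of passes over a single stream~\cite{PP09,EJS10}. We replace fingerprints by two tools: one narrows the possibilities to a short list, and the other checks the whole list at once. The first is in the spirit of deterministic and sequential sampling~\cite{Vis91,GPR95}, but it is learned in a single scan.

Suppose we have \emph{rules} $(j_i,c_i,g_{i+1})$ for $0\le i<r$, where $j_i$ and $g_{i+1}$ are positive integers and $c_i$ consists of a character and a bit. Let $g_0=1$. For any string $V$, we define sets $A_0(V),\ldots,A_r(V)$ of \emph{anchors}. Every position is in $A_0(V)$. Let $V_i[y]$ consist of $V[y]$ and a bit saying whether $y\in A_i(V)$. We call $y$ an \emph{$i$-event} if the last element of $A_i(V)$ before $y$ is $y-j_i$ and $V_i[y]=c_i$. Then $A_{i+1}(V)$ consists of the $i$-events $y$ with no $i$-event strictly between $y-g_{i+1}$ and $y$. The elements of $A_i(V)$ are thus at least $g_i$ apart. One head can recognize all anchors as it reads $V$, by remembering the last anchor and the last event at each level.

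We learn the rules from a string $U$, starting with $a_0=1$. Given $a_i\in A_i(U)$, let $\pi_i$ be the distance to the next element of $A_i(U)$, or $|U|$ if there is none. Let $a_{i+1}$ be the first position $y>a_i+\pi_i$ with $U_i[y]\ne U_i[y-\pi_i]$. If there is no such position, we stop and set $r=i$ and $a_{r+1}=|U|+1$. Otherwise we write
\[a_{i+1}=a_i+k\pi_i+j_i\qquad\text{with } k\ge1 \text{ and } 1\le j_i\le\pi_i\,,\]
and set $c_i=U_i[a_{i+1}]$ and $g_{i+1}=g_i+k\pi_i$.

\begin{lemma}\label{lem:anchors}
This process is well defined and takes one two-head scan of $U$ and $\Oh{\log^2|U|}$ bits. For $0\le i\le r$,
\begin{enumerate}
\item[(a)] $g_i\le a_i<2g_i\le2\pi_i$ and, if $i<r$, then $g_{i+1}\ge2g_i$;
\item[(b)] $U[y]=U[y-\pi_i]$ for $a_i+\pi_i<y<a_{i+1}$;
\item[(c)] if $V(x..x+b]=U[1..b]$ with $a_i\le b<a_{i+1}$, then the elements of $A_i(V)$ in $[x+a_i,x+b]$ are exactly the positions there congruent to $x+a_i$ modulo $\pi_i$.
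\end{enumerate}
\end{lemma}

\begin{proof}
We prove by induction that $g_i\le a_i<2g_i$, that $a_i$ is the first element of $A_i(U)$ after $a_i-g_i$, and that, whenever $V(x..x+b]=U[1..b]$,
\begin{equation}\label{eq:context}
x+y\in A_i(V)\iff y\in A_i(U)\qquad\text{for } a_i-g_i<y\le b\,.
\end{equation}
These statements are clear for $i=0$. Suppose they hold for $i$. Then $\pi_i\ge g_i$. By the choice of $a_{i+1}$, part (b) holds and the elements of $A_i(U)$ in $[a_i,a_{i+1})$ are $a_i,a_i+\pi_i,\ldots$; with (\ref{eq:context}), this gives (c).

Now let $i<r$. We have $g_{i+1}\ge2g_i$ and, since $a_i+k\pi_i<a_{i+1}\le a_i+2k\pi_i$, also $g_{i+1}\le a_{i+1}<2g_{i+1}$. Put $w=a_{i+1}-g_{i+1}=a_i-g_i+j_i$. By construction, $a_{i+1}$ is an $i$-event of $U$. An $i$-event $y$ strictly between $w$ and $a_{i+1}$ would equal $a_i+l\pi_i+j_i$ with $0\le l<k$, which is impossible because then $U_i[y]=U_i[a_{i+1}-\pi_i]\ne c_i$. Hence $a_{i+1}$ is the first element of $A_{i+1}(U)$ after $w$.

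Whether $y$ is an $i$-event depends only on the character at $y$ and the level-$i$ anchors in $[y-j_i,y]$. By (\ref{eq:context}), the $i$-events of $U$ in $(w,b]$ therefore correspond exactly to those of $V$ in $(x+w,x+b]$. Positions in $(w,a_{i+1})$ are not $i$-events, and whether a position $y\ge a_{i+1}$ is in $A_{i+1}$ depends only on the $i$-events in $(w,y]$. This proves (\ref{eq:context}) for $i+1$.

To learn the rules, the leading head recognizes anchors with the rules found so far. When it reaches $a_i+\pi_i$, the trailing head advances to $a_i$, and then they move in step until $a_{i+1}$ is found. We know the bit at the trailing head from (c). We start the new level with $a_{i+1}$ as its last event and last anchor. The trailing head is then at $a_{i+1}-\pi_i$, so it never has to go back. By (a), we have $r\le\log|U|$. \qed
\end{proof}

Comparing several candidates with a prefix of $s$ seems to need one reading of the prefix per candidate. However, every successful comparison reveals a new copy of a character of the prefix. If we resume each comparison where the previous one failed, and wrap around at the end, then we need those copies in the order in which we found them.

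\begin{lemma}\label{lem:queue}
Suppose we know the positions of disjoint substrings $R_1,\ldots,R_q$ of $s$, listed from left to right, whose lengths are non-increasing. With two streams, $\Oh{q\log n}$ bits and $\Oh{1}$ passes, we can determine which of them are prefixes of $s$.
\end{lemma}

\begin{proof}
We rearrange $s$ into $W=s[1..|R_1|]\,R_1R_1\,R_2R_2\cdots R_qR_q$ and make one two-head scan of $W$. The $j$th character of each of these $2q+1$ pieces is said to be in column $j$. We keep a queue of positions of $W$, one for each column still in use. The positions increase from front to back, their columns are in cyclic order, and the position in column $j$ holds $s[j]$. Initially the queue contains the first piece.

To process $R_a$, we delete from the queue the columns beyond $|R_a|$. We move the second head into the first copy of $R_a$, to the column at the front of the queue. We then repeatedly compare the character under the second head with the one at the front of the queue, which the first head reads. If they differ, we reject $R_a$. Otherwise we remove the front, append the second head's position and advance that head. After $|R_a|$ successes we have checked every column, and we accept $R_a$.

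The invariant is preserved and the position at the front only increases, so neither head moves left. The positions appended for each $R_a$ form an interval. We store just these intervals and the front, and skip deleted positions when they reach the front. \qed
\end{proof}

\begin{theorem}\label{thm:period}
With two streams of length $\Oh{n}$, we can find a string's minimum period deterministically using $\Oh{\log^2 n}$ bits of memory and $\Oh{1}$ passes.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:anchors} to $U=s$ and record the last element $\alpha_i$ of each $A_i(s)$. Call $y>\pi_i$ an \emph{$i$-break} if $s[y]\ne s[y-\pi_i]$. Let $l_i=\pi_i+\max(0,n-a_{i+1})$, and let $y_i$ be the last $i$-break in $(l_i,n-\pi_i]$, or $l_i$ if there is none. Finding $y_i$ involves only positions in $(n-a_{i+1},n-\pi_i]$. Since $a_{i+1}<2g_{i+1}\le\pi_{i+2}$, these ranges are disjoint for levels of the same parity. Two right-to-left two-head scans thus find every $y_i$.

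Suppose the longest border has length $b\ge1$. Let $x=n-b$, choose $i$ with $a_i\le b<a_{i+1}$, and write $\pi=\pi_i$. By Lemma~\ref{lem:anchors}(c),
\begin{equation}\label{eq:residue}
x\equiv\alpha_i-a_i\pmod\pi\,.
\end{equation}
We claim that $b<5\pi$ or $x\le y_i<x+3\pi$. Assume $b\ge5\pi$. By Lemma~\ref{lem:anchors}(b), there is no $i$-break after $x+a_i+\pi<x+3\pi$. Since also $l_i\le x+\pi$, we have $y_i<x+3\pi$.

Suppose $y_i<x$. Then $x>l_i$, so $x-\pi\ge1$ and $b+\pi<a_{i+1}$. There is no $i$-break in $(x,n]$, so $s(x-\pi..n]$ has period $\pi$. Hence so does $s[1..b]$ and, by Lemma~\ref{lem:anchors}(b), so does $s[1..b+\pi]$. The strings $s[1..b+\pi]$ and $s(x-\pi..n]$ begin with the same $\pi$ characters, so they are equal. This gives a longer border, a contradiction that proves the claim.

The claim and (\ref{eq:residue}) leave at most eight candidates for $b$ in each range $[a_i,a_{i+1})$. A candidate from level $i+3$ is more than twice any from level $i$, because $a_{i+3}\ge4g_{i+1}>2a_{i+1}$. We can therefore divide the candidates into 24 classes of size $\Oh{\log n}$, within which any two differ by a factor of at least 2.

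A candidate $b<n$, with $h=\lceil b/2\rceil$, is the length of a border if and only if
\[s(n-b..n-b+h]=s[1..h]\qquad\text{and}\qquad s(b-h..b]=s(n-h..n]\,.\]
Within a class, the substrings $s(n-b..n-b+h]$ are disjoint and their lengths do not increase from left to right, so Lemma~\ref{lem:queue} tests the first equation for all of them. The second equation is the first one for the reverse of $s$. We return $n-b$ for the largest successful candidate, or $n$ if there is none. \qed
\end{proof}

In particular, $\Oh{1}$ passes over two streams store any string with period $\pi$ in $\Oh{\pi+\log n}$ bits. Both of Gagie's one-stream lower bounds for compression are proved with periodic strings.

\section{String matching}\label{sec:matching}

Given a pattern $P$ of length $\ell$ and a text $T$, of total length $n$, we want the leftmost occurrence of $P$ in $T$. A constant number of two-way heads can find it in linear time~\cite{GS83,CP91}. Galil and Seiferas asked whether one-way heads suffice for string matching, and for finite automata the answer is no~\cite{JL96}.

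\begin{theorem}[Jiang and Li, 1996]
No deterministic finite automaton with any fixed number of one-way, non-sensing heads can decide, given $P\#T$, whether $P$ occurs in $T$.
\end{theorem}

We will see that any polynomial amount of memory changes the answer. Our first step is to remove overlaps. A \emph{row list} is a left-to-right sequence of disjoint substrings of $T$ of length $\ell$, called rows. We refer to positions within a row as columns.

\begin{lemma}\label{lem:rows}
There are $\Oh{1}$ row lists such that the leftmost occurrence of $P$, if any, is in one of them. After a two-head scan of $P$, we can generate the positions of the rows in any one list on demand, with a two-head scan of $T$ and $\Oh{\log^2 n}$ bits.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:anchors} to $P$, and write $a$, $g$, $\pi$ and $A$ for $a_r$, $g_r$, $\pi_r$ and $A_r(T)$. Let $T(x..x+\ell]$ be the leftmost occurrence. It is enough to generate an increasing sequence of offsets that includes $x$ and has $\Oh{1}$ members in any interval of length $\ell$. We then discard offsets outside $[0,|T|-\ell]$ and deal the rest cyclically into $\Oh{1}$ lists.

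Suppose $\pi\ge\ell/10$, and let $d=\min(\pi,\ell-a+1)$. We report $\alpha-a$ for each $\alpha\in A$ such that $A$ has no element strictly between $\alpha$ and $\alpha+d$. By Lemma~\ref{lem:anchors}(c), we report $x$. The reported offsets are at least $\max(g,d)$ apart, which is at least $\ell/10$ because $a<2g$.

Now suppose $\pi<\ell/10$. Call $y$ a break if $y\le\pi$ or $T[y]\ne T[y-\pi]$. There is a break in $(x,x+\ell]$, since otherwise $P$ would occur at offset $x-\pi$. By Lemma~\ref{lem:anchors}(b), the last such break $y$ satisfies $y<x+3\pi$, so it is followed by at least $\ell/2$ non-breaks. By Lemma~\ref{lem:anchors}(c), $A$ has exactly one element $\alpha$ in $(y+2\pi,y+3\pi]$, and $x\equiv\alpha-a\pmod\pi$. For every break $y$ that is followed by at least $\ell/2$ non-breaks and has exactly one such $\alpha$, we report the offsets in $(y-3\pi,y)$ congruent to $\alpha-a$. There are at most three for each $y$, and these breaks are more than $\ell/2$ apart. \qed
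\end{proof}

A list may have too many rows for the queue of Lemma~\ref{lem:queue} to fit in memory, so we apply the cyclic order recursively. Each level of the recursion resembles the round-robin method of intersecting sorted lists~\cite{BK02}.

\begin{theorem}\label{thm:matching}
For any fixed $0<\epsilon\le1$, we can find the leftmost occurrence of $P$ in $T$ deterministically using $\Oh{n^\epsilon}$ bits of memory and a single scan with $\Oh{1/\epsilon^2}$ heads. Hence $\Oh{1}$ passes over $\Oh{1/\epsilon^2}$ streams suffice with that memory.
\end{theorem}

\begin{proof}
We use fresh heads for each row list, so consider one list. Number its rows from 1 and regard $P$ as row 0. Let $d=\lceil2/\epsilon\rceil$ and $K=\lceil\ell^{1/d}\rceil+1$, and pad every row to $K^d$ columns with imaginary blanks.

Let $J$ be an interval of columns, and let $u<a$ be rows such that row $u$ agrees with $P$ on $J$. The following procedure $\mathsf{Find}(J,u,a)$ returns the first row from $a$ onward that agrees with $P$ on $J$. If the rows run out, the whole search stops.
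\begin{itemize}
\item If $J=\{j\}$, read column $j$ of row $u$; we call this a \emph{source read}. Then read column $j$ of rows $a,a+1,\ldots$ until one matches, and return that row.
\item Otherwise split $J$ into equal intervals $J_1,\ldots,J_K$ and set $u_1=\cdots=u_K=u$. For $c=1,\ldots,K,1,\ldots,K,\ldots$, set $a\leftarrow\mathsf{Find}(J_c,u_c,a)$ and $u_c\leftarrow a$. Return $a$ as soon as $u_1=\cdots=u_K=a$.
\end{itemize}
At each recursive call $u_c$ is the smallest of $u_1,\ldots,u_K$, so $u_c<a$ as required. We pass over a row only after finding a mismatch in it, and return a row only after checking all of $J$. Thus $\mathsf{Find}([1,K^d],0,1)$ returns the first row equal to $P$. It stores $\Oh{dK}$ row positions, which take $\Oh{n^\epsilon}$ bits.

It remains to count heads. Say that a call \emph{wraps} when it goes from $c=K$ back to $c=1$. At most $d$ wraps occur while any one row is the current row $a$. Indeed, a call returns rather than wraps if its last $K$ subcalls all returned $a$. So only the at most $d$ non-leaf calls that were active when $a$ became current can wrap, each at most once.

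Call a sequence of reads \emph{good} if its rows are non-decreasing and its columns within each row form at most $d+1$ increasing runs. We can make such a sequence of reads with $d+1$ one-way heads, using the $i$th head for the $i$th run in each row. Subsequences of good sequences are good. The non-source reads form a good sequence, since within a row the column increases unless there is a wrap. For the same reason, we obtain a good sequence $S_e$ by listing, for each call at depth $e$ in turn, the columns of its interval in the row it returns.

Call a call \emph{renewed} if it is the root or its parent has already wrapped. Every other call inherits its parent's argument $u$. Charge each source read to the deepest renewed call containing it. The reads charged to $\mathsf{Find}(J,u,a)$ are the columns of $J$ in row $u$, once each, from left to right. Unless the call is the root, $J$ and $u$ are the interval and the returned row of the call $K$ places earlier at the same depth. The reads charged to depth $e\ge1$ therefore form a subsequence of $S_e$, and $d+1$ heads can make them. The reads charged to the root need one head. In all we use $\Oh{d^2}$ heads. \qed
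\end{proof}

With only polylogarithmic memory, we can instead use many scans to construct fingerprints deterministically. We will need this in the next section.

\begin{lemma}\label{lem:scans}
Given the positions of two substrings $P$ and $T$ of a string of length $\Oh{n}$, we can find the leftmost occurrence of $P$ in $T$ deterministically with $\Oh{\log^3 n}$ bits and $\Oh{\log^3 n}$ five-head scans.
\end{lemma}

\begin{proof}
Again consider one row list. Let $d=\lceil\log\ell\rceil+1$ and choose a prime $q=\Oh{\log n}$ with $q\ge\max(4d,\sigma)$. Associate with each row $R$, and with $P$, the multilinear polynomial
\[f_R=\sum_{j=0}^{\ell-1}R[j+1]\,z_1^{j_1}\cdots z_d^{j_d}\]
over $\mathbb{F}_q$, where $j_1,\ldots,j_d$ are the bits of $j$, least significant first. We keep a set of points, initially empty, and say that $R$ \emph{survives} if $f_R$ and $f_P$ agree on them. Two heads generate the rows and a third identifies the survivors.

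Suppose there are $c$ pairs $R,R'$ of consecutive survivors with $R\ne R'$. We choose a new point one coordinate at a time. A nonzero multilinear polynomial becomes identically zero for at most one value of its next variable, so some value keeps a $1-1/q$ fraction of the remaining differences $f_R-f_{R'}$ nonzero. We find the best value by trying each in its own scan. Once $z_1,\ldots,z_i$ are fixed, each coefficient is a weighted sum over a block of $2^i$ consecutive columns, so two more heads reading $R$ and $R'$ in step can tell whether the difference is zero.

After $dq$ scans we have a point that separates at least $3c/4$ of the pairs. The survivors formed $c+1$ runs of equal rows, and two separated runs cannot both survive the new point. So at least $3c/8$ runs disappear and $c$ falls to at most $5c/8$. After $\Oh{\log n}$ points all survivors are equal. Every row equal to $P$ is among them, so we finish by comparing the first survivor with $P$. \qed
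\end{proof}

\section{Maximal suffixes and prefix periods}\label{sec:prefixes}

Chen and Yap~\cite{CY91} used repeated doubling to make many copies of an input in few passes. We arrange such copies so that a single pass can carry out an entire divide-and-conquer algorithm.

Extend $s$ with copies of a character \$ smaller than all others, and let $h=\lceil\log n\rceil$. The dyadic intervals in $(0,2^h]$ form a binary tree. The \emph{window} of an interval $(x,x+\ell]$ is $s(x..x+3\ell]$.

\begin{lemma}\label{lem:layout}
Suppose an algorithm visits the dyadic intervals in preorder or postorder, and accesses $s$ only through at most $Q=\log^{\Oh{1}}n$ $k$-head scans of the current window, where $k\ge2$ is constant. Then we can simulate it with $\Oh{\log n}$ extra bits and $\Oh{\log\log n}$ passes over $k$ streams of length $n\log^{\Oh{1}}n$.
\end{lemma}

\begin{proof}
By repeated doubling we make $3(h+1)$ copies of the extended string $s[1..3\cdot2^h]$. We assign one copy to each length $\ell$ and each residue of $x/\ell$ modulo 3, and extract from it the corresponding windows, which are disjoint. This gives $3(h+1)$ lists of windows, each already in visiting order. We merge the lists pairwise in $\Oh{\log h}$ rounds, and then double every window $\lceil\log Q\rceil$ times. Each of these $\Oh{\log\log n}$ steps is a rearrangement whose positions depend only on $n$ and can be computed with $\Oh{\log n}$ bits. Finally we copy the result to all $k$ streams and run the algorithm, giving each scan a fresh copy of its window. \qed
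\end{proof}

The last character of the BWT of $s\$$ is the one preceding the lexicographically largest suffix of $s$, or \$ if that suffix is $s$ itself. We find the largest suffix by a tournament, with an elimination rule familiar from parallel algorithms~\cite{IS92,AC95}.

\begin{theorem}\label{thm:suffix}
With two streams, we can find the largest suffix and the last character of the BWT deterministically using $\Oh{\log^2 n}$ bits of memory and $\Oh{\log\log n}$ passes.
\end{theorem}

\begin{proof}
In a duel between positions $i<j\le n$, we compare the two substrings of length $j-i$ that start there. If they differ, the position with the smaller one loses. If they are equal, $j$ loses. In the latter case the suffixes have the forms $uuw$ and $uw$, and $uw>uuw$ implies $w>uw$. Thus the largest suffix never loses a duel.

We visit the dyadic intervals in postorder, ignoring positions beyond $n$, and let the winners of each interval's halves duel. This takes one two-head scan of the window and a stack of $\Oh{\log n}$ positions, so Lemma~\ref{lem:layout} applies. \qed
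\end{proof}

To find the periods of all prefixes, we must compare every part of $s$ with its beginning, which lies outside most windows. We therefore hand each interval a local copy of as much of the beginning as it needs.

\begin{theorem}\label{thm:prefixes}
With five streams, we can list the minimum periods of all prefixes of a string deterministically using $\Oh{\log^3 n}$ bits of memory and $\Oh{\log\log n}$ passes.
\end{theorem}

\begin{proof}
Let $Z[x]$ be the length of the longest common prefix of $s[1..n]$ and $s[x..n]$, with $Z[x]=0$ for $x>n$. The minimum period of $s[1..y]$ is the least $x\ge1$ with $x+Z[x+1]\ge y$. This is non-decreasing in $y$, so it suffices to generate $Z$ from left to right.

We visit the dyadic intervals in preorder. For an interval $I$ of length $\ell$, let $Z_I(x)=\min(Z[x],2\ell)$. On reaching $I$ we will know the maximum $v$ of $Z_I$ over $I$ and a position $\rho\in I$ attaining it; at the root, $v=n$ and $\rho=1$. Then $F=s[\rho..\rho+v-1]$ is a prefix of $s$ lying in the window. For $x\in I$, the value $Z_I(x)$ is the length of the longest prefix of $F$ occurring at $x$. Binary search with Lemma~\ref{lem:scans} thus gives $v$ and $\rho$ for both halves of $I$.

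We also store a description of the positions $x\in I$ with $Z[x]\ge\ell$ and of their values $Z_I(x)$. This is trivial if $\ell=1$ or $v<\ell$. Otherwise these positions are the occurrences of $F[1..\ell]$. By the periodicity lemma~\cite{FW65}, the occurrences of a string of length $\ell$ that start within $\ell/2$ consecutive positions form an arithmetic progression. In each half of $I$ we look for the first two, $x_1$ and $x_1+\pi$. If there is only one, we compute its value directly.

Otherwise, let $e$ be the first position from $x_1+\pi$ onward with $s[e]\ne s[e-\pi]$, or the position just after the window if there is none in it. Let $e'$ be the length of the longest prefix of $F$ with period $\pi$. The occurrences in this half are the positions $x=x_1+k\pi$ in it with $k\ge0$ and $x+\ell\le e$. They satisfy $Z_I(x)=\min(e-x,e')$ unless $e-x=e'$, and we compute that one exceptional value directly. The description thus takes $\Oh{\log n}$ bits, and we keep it on a stack.

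At the leaf $x$, we find the highest interval $I$ containing $x$ with $Z[x]\ge|I|$. Then $Z[x]<2|I|$, so $Z[x]=Z_I(x)$. If there is no such interval, then $Z[x]=0$. Each interval takes $\Oh{\log^4 n}$ five-head scans, so Lemma~\ref{lem:layout} applies. \qed
\end{proof}

Applied to $P\#T$, Theorem~\ref{thm:prefixes} finds all occurrences of $P$ with polylogarithmic memory and $\Oh{\log\log n}$ passes. We do not know whether that is optimal, since the lower bound in the next section does not cover string matching.

\begin{open}
Can we do string matching deterministically with polylogarithmic memory and $\Oh{1}$ passes over $\Oh{1}$ streams?
\end{open}

\section{Lower bounds}\label{sec:lower}

We now show that the pass bounds in Theorems~\ref{thm:suffix} and~\ref{thm:prefixes} are optimal. Following Grohe, Hernich and Schweikardt~\cite{GHS09}, a Las Vegas algorithm always halts within its resource bounds and never errs, but may give up with probability at most $1/2$. We fix $t\ge2$ and assume $m\ge\log n$.

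Our hard inputs consist of many prefixes of one string. To be sure of its answer, a machine must compare every piece of every prefix with another copy of that piece. It may choose the copy, so we cannot force it to implement any particular permutation. Instead we space the prefixes of each length irregularly, using a different scale for each length. Checking one length then forces the heads to vary their relative speeds at the corresponding scale, and monotone heads cannot do that at every scale.

It is convenient to put machines in a normal form. In each pass the machine reads $t$ old streams and writes $t$ new ones. Each step, chosen according to the state and a random value for that step, reads the next symbol of an old stream, appends a symbol to a new one, or ends the pass. The new streams, each possibly reversed, then replace the old ones. All streams carry end markers. This form simulates an ordinary machine with the same number of passes and $\Oh{1}$ extra bits: we hold the scanned symbols in memory and, at a reversal, mark the head positions, copy the rest of each stream, and copy up to the marks in the next pass.

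Since every run halts, no state can repeat during a pass without an intervening read. Each pass therefore multiplies the total length by at most $2^{\Oh{m}}$, and in $p$ passes all positions and step counts fit in $\Oh{pm}$ bits.

Divide the input positions into $B$ consecutive blocks. A \emph{$D$-sweep} is a schedule in which $D$ pointers move, one pointer and one block at a time, each monotonically from one end of the input to the other. Different pointers may have different directions. Two blocks \emph{meet} if at some moment both hold pointers. The following lemma is a version of the cut-and-paste arguments for multihead automata~\cite{YR78} and read/write streams~\cite{GS05,GHS09,BJR07}. We prove it because we need the pointers' joint motion.

\begin{lemma}\label{lem:trace}
Fix a $p$-pass machine in normal form, its random values, and $D\ge2t^p$. Every input has a \emph{trace} of $\Oh{DBpm}$ bits that determines whether the machine accepts and determines a $D$-sweep, with the following property. Suppose $s$ and $s'$ have the same trace and block $\gamma$ meets no other block on which they differ. Then replacing block $\gamma$ of $s$ by that of $s'$ does not change the trace.
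\end{lemma}

\begin{proof}
We divide the streams into segments and label each segment with a tuple of block numbers, so that every coordinate is monotone along every stream. Initially each input block is a segment labelled with its own number, and each other stream is one segment labelled 1. A stream's current segment is the one containing its next unread symbol, or its last segment if it is exhausted. A \emph{stage} is a maximal sequence of steps in a pass begun with the same $t$ current segments, and its label is the concatenation of their labels. The symbols, if any, appended to a stream during a stage form a new segment with the stage's label. This preserves monotonicity.

By induction, pass $i$ has at most $t^iB$ stages, and their labels have $t^i$ coordinates, each monotone in time. For the beginning and end of each stage, the trace records the state, the step count and the numbers of symbols read from and written to each stream. It also records where passes end and which streams are reversed. It has $\Oh{DBpm}$ bits and determines all segment boundaries and labels. We give each coordinate of each pass its own pointer, and move that pass's pointers to each stage's label in turn. This uses $\sum_{i\le p}t^i\le D$ pointers and extends to a $D$-sweep in which any two blocks in a common label meet.

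Let $s''$ be the modified input. Say that a label \emph{fits} $u\in\{s,s'\}$ if $s''$ and $u$ agree on all its blocks. A label without $\gamma$ fits $s$, and a label with $\gamma$ fits $s'$. We claim that the run on $s''$ follows the common trace, and that every segment whose label fits $u$ has the same contents as in the run on $u$. This is true initially. If a stage's label fits $u$, then so do the labels of its current segments, so the stage proceeds exactly as on $u$. Every stage's label fits at least one $u$, so the claim follows by induction on the stages. \qed
\end{proof}

We group the blocks into consecutive rows $0,\ldots,N$. Row $a$ consists of an opening block, then $\ell_a$ blocks called \emph{cells}, in columns $1,\ldots,\ell_a$, and then a closing block. The next lemma is the core of the lower bound. It is related to the existence of strings without long self-matchings~\cite{HS17}, but here every row must list its columns in the same order. We choose a scale by the standard energy argument, which is also used in the regularity lemma for words~\cite{APP13}.

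\begin{lemma}\label{lem:lonely}
For every sufficiently large $D$ there are $N$ with $D^{24}\le N\le2^{D^{25}}$ and row lengths $\ell_1,\ldots,\ell_N<\ell_0\le N^2$ such that, in every $D$-sweep, some cell outside row 0 meets no other cell in its column.
\end{lemma}

\begin{proof}
Let $\beta=D^{11}$, $h=D^{24}$, $N=\beta^h$ and $W=D^2N+1$. For each level $1\le i\le h$, let $\lambda_i=\beta^{i-1}$. Divide rows $1,\ldots,N$ into \emph{slots} of $\lambda_i$ rows, and the slots into \emph{buckets} of $D^6$ slots. There are $n_i=N/(D^6\lambda_i)\ge D^5$ buckets. We choose one slot from each bucket, uniformly and independently, and call its first row an \emph{$i$-row}. We set $\ell_a=iW$ for the largest $i$ such that $a$ is an $i$-row, or $\ell_a=0$ if there is none, and we set $\ell_0=hW+1$.

We first show that the chosen slots are unlikely to line up along any piecewise-linear motion. At level $i$, divide the time interval $[0,DN]$ into $n_i/D^4$ \emph{epochs} of length $\beta\lambda_i$. An \emph{outline} is a function $y:[0,DN]\to\mathbb{R}^D$ that is linear on each epoch, in which each coordinate rises from 0 or falls from $N$, changing by one of $0,\lambda_i,\ldots,\beta\lambda_i$ in each epoch. Put $k_i=\lceil n_i/(8D^2)\rceil$. For large $D$, the number of outlines is at most
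\[2^D(\beta+1)^{n_i/D^3}\le2^{k_i/2}\,.\]
Let $G_y$ be the graph in which two distinct slots are adjacent if, for some multiple $\tau$ of $\lambda_i$ and some $u\ne v$, they contain rows within $3\lambda_i$ of $y_u(\tau)$ and $y_v(\tau)$, respectively. At most seven slots are that close to any point, so $G_y$ has at most $49\binom D2(D^7n_i+1)\le25D^9n_i$ edges. Any $2k_i$ distinct slots are all chosen with probability at most $D^{-12k_i}$. The probability that $G_y$ has $k_i$ disjoint edges between chosen slots is therefore at most
\[\binom{25D^9n_i}{k_i}D^{-12k_i}\le\left(\frac{200e}{D}\right)^{k_i}\le2^{-k_i}\,.\]
Summing over outlines and levels gives at most $h2^{-D^3/16}<1$. We fix the choices so that no $G_y$, at any level $i$, has $k_i$ disjoint edges between chosen slots.

We next show that every sweep is close to an outline at some level. A $D$-sweep contains exactly $DN$ moves from one row to another. Let $z(\tau)\in\{0,\ldots,N\}^D$ list the pointers' rows after $\tau$ such moves. For $0\le\tau<DN$, let $w_0(\tau)=z(\tau+1)-z(\tau)$, which is a unit vector. Let $w_i(\tau)$ be the average of $w_0$ over the aligned interval of $\beta^i$ times containing $\tau$. These averages are nested orthogonal projections of $w_0$, so
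\[\sum_{i=1}^h\ \operatorname*{mean}_\tau\|w_{i-1}(\tau)-w_i(\tau)\|_2^2\le1\,.\]
Fix a level $i$ whose term is at most $1/h=D^{-24}$, and write $\lambda=\lambda_i$. Call an epoch \emph{bent} if the mean of $\|w_{i-1}-w_i\|_2^2$ over it exceeds $\beta^{-2}=D^{-22}$, and \emph{straight} otherwise. By Markov's inequality, at most $n_i/D^6$ epochs are bent.

Let $y$ be the outline obtained by rounding $z$ down to multiples of $\lambda$ at the ends of the epochs. Suppose $\tau'$ is a multiple of $\lambda$ in a straight epoch beginning at $\tau_0$. Then $z(\tau')$ differs from the linear interpolation of $z$ across the epoch by
\[\sum_{\tau_0\le\tau<\tau'}\bigl(w_{i-1}(\tau)-w_i(\tau)\bigr)\,,\]
whose norm is at most $\beta\lambda\cdot\beta^{-1}=\lambda$ by the Cauchy-Schwarz inequality. Rounding changes each coordinate by less than $\lambda$, and so does moving from an arbitrary time to the preceding multiple of $\lambda$. Hence, if two pointers are in distinct slots at the same time in a straight epoch, those slots are adjacent in $G_y$.

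We now choose a column in which no pointer waits. Just before each of the $DN$ moves between rows, the pointers occupy at most $D$ columns. Since $W>D^2N$, some column $j$ with $(i-1)W<j\le iW$ is unoccupied at all those moments. While a pointer is on a cell in column $j$, no pointer changes rows. Each pointer visits the cell once, so the cell meets at most $D(D-1)<D^2$ other cells in column $j$.

The rows with a cell in column $j$ are the $i$-rows and the \emph{long} rows, by which we mean row 0 and the $i'$-rows with $i'>i$. There are at most $1+2n_i/\beta\le2n_i/D^5$ long rows. Suppose the cell in column $j$ of every $i$-row meets another cell in that column. Discard the $i$-rows that are long or whose cells meet that of a long row; there are at most $2n_i/D^3$. Also discard those that hold a pointer during a bent epoch. In one epoch the pointers travel a total of $D^5$ bucket lengths and touch at most $D^5+2D\le2D^5$ buckets, so this discards at most $2n_i/D$ more.

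At least $n_i/2$ of the $i$-rows remain, and the cell of each meets that of another $i$-row during a straight epoch. These meetings give a subgraph of $G_y$ on chosen slots, with at least $n_i/4$ edges and maximum degree less than $D^2$. Choosing greedily, we obtain $k_i$ disjoint edges, contrary to our choice of slots. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose a deterministic or Las Vegas algorithm uses $\Oh{1}$ streams and $m\ge\log n$ bits of memory, with $m=o(n)$. If it finds the largest suffix, the last character of the BWT, or the minimum periods of all prefixes, for all strings of length $n$ over four letters, then it makes $\Omega(\log\log(n/m))$ passes.
\end{theorem}

\begin{proof}
Use the letters $\diamond<0<1<\#$ and the row lengths from Lemma~\ref{lem:lonely}, with $D$ to be chosen below. For a tuple $X=(X_1,\ldots,X_{\ell_0})$ of $b$-bit strings, let $s(X)$ be the concatenation of the rows $\#X_1\cdots X_{\ell_a}\diamond$ for $a=0,\ldots,N$. We pad the last closing block with further copies of $\diamond$ to reach length $n$. A \emph{corruption} of $s(X)$ replaces one cell outside row 0 by a lexicographically larger $b$-bit string.

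Because row 0 is strictly the longest, $s(X)$ is its own largest suffix and its BWT ends with \$. In a corruption, the suffix starting at the changed row is larger than the whole string, so the BWT does not end with \$.

In both strings, a nonempty border of a prefix must start at the $\#$ of a row $a\ge1$ and end before that row's $\diamond$. Each prefix has at most one such border, and in $s(X)$ all of them are present. The sum of the prefixes' minimum periods is therefore independent of $X$, and is strictly larger for a corruption. Adding up the output takes $\Oh{\log n}$ extra bits and $\Oh{1}$ extra passes.

Any of the three algorithms thus gives a machine that accepts every $s(X)$ with probability at least $1/2$ and never accepts a corruption. Let it make at most $p$ passes in normal form, and let $D$ be the larger of $2t^p$ and a sufficiently large constant. There are $B\le N^4$ blocks. By Lemma~\ref{lem:trace}, we can choose $b=\Oh{DBpm}$ so that there are fewer than $2^{b-1}$ traces. The rows have total length at most $Bb\le N^9m$. Assume, for a contradiction, that $n/m\ge2^{9D^{25}}$, so that they fit.

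Fix the random values so that the machine accepts $s(X)$ for at least half of all $X$. Then more than a $2^{-b}$ fraction of all $X$ share one accepting trace. By Lemma~\ref{lem:lonely}, in that trace's sweep some cell $\gamma$ outside row 0 meets no other cell in its column $j$. By the pigeonhole principle, two tuples $X$ and $X'$ with this trace differ only in position $j$, say with $X_j<X'_j$. The strings $s(X)$ and $s(X')$ differ only in the cells in column $j$. By Lemma~\ref{lem:trace}, the machine still accepts when we put $X'_j$ into cell $\gamma$ of $s(X)$, but that string is a corruption.

Therefore $9D^{25}>\log(n/m)$, which gives $p\ge\log\log(n/m)/(25\log t)-\Oh{1}$. \qed
\end{proof}

Combining Theorems~\ref{thm:period}, \ref{thm:suffix}, \ref{thm:prefixes} and~\ref{thm:lower} determines the number of passes over a wide range of memory sizes. Recall that, with small memory, the whole BWT takes $\Theta(\log n)$ passes~\cite{Gag12}.

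\begin{corollary}
Fix $\epsilon>0$, an alphabet of at least four letters, and $t\ge5$ streams. There is a constant $C$ such that, with between $C\log^3 n$ and $n^{1-\epsilon}$ bits of memory, the optimal number of passes for deterministic and Las Vegas algorithms is $\Theta(1)$ for the minimum period, and $\Theta(\log\log n)$ both for the minimum periods of all prefixes and for the last character of the BWT.
\end{corollary}

\end{document}
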